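# SHARP LOWER BOUNDS ON THE STEP SIZES OF A PROXIMAL-LIKE ALGORITHM WITH COMPUTATIONAL ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Bregman proximal algorithm in $R^n$ for a kernel with surjective gradient and a coercive convex objective whose domain lies in the zone. To reach a small accuracy $\epsilon$, the subproblems are solved to within $\delta(\epsilon)\le\epsilon/2$ in value, with step sizes at least $\Lambda(\epsilon)$, where $\delta$ and $\Lambda$ are monotone. We prove that this succeeds for all such kernels and objectives, after almost every linear perturbation of the objective, if and only if $\sum_j 1/\Lambda(\epsilon_j)<\infty$, where $\epsilon_0=1$ and $\epsilon_{j+1}=\delta(\epsilon_j)$. If the series diverges, then for a Baire generic kernel and objective the algorithm can stall at suitable initial points. The same criterion holds for errors in the iterates when $\delta(\epsilon)\le\epsilon^s$ with $s>2$, and for $n\ge2$ the exponent $2$ cannot be lowered.

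*Mathematics Subject Classification*: 49M37, 52A41, 54E52, 90C25.

*Key words and phrases*: Bregman functions, Proximal methods, Nonsummable errors, Lower bounds, Cap coverings.

## 1. Introduction

Let $\|\cdot\|$ be the Euclidean norm of $R^n$. For the convex problem

$$(P)\qquad \min\{f(x):\ x\in R^n\},$$

Censor and Zenios [4] and Chen and Teboulle [5] studied the iteration

$$x^{(k+1)}=\operatorname{argmin}_z\{f(z)+\lambda_k^{-1}D_\psi(z,x^{(k)})\},$$

where $D_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. Inexact versions were analyzed under summability conditions by Eckstein [7] and by Yang and Toh [15], and under a relative error condition by Solodov and Svaiter [14].

Zaslavski [16] showed that the errors need not tend to zero: any accuracy is reached and kept if they stay below some positive tolerance. His proof uses compactness and does not relate the tolerance to the accuracy and the step sizes. Explicit relations are known for the Euclidean kernel [10, 17] and, in online optimization, for smooth kernels and certain separable kernels [13]. We determine the best possible relation, valid after almost every linear perturbation, for the whole class of problems treated in [16].

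Let $S\subset R^n$ be nonempty and open. A Bregman function with zone $S$ is a continuous, strictly convex $\psi:\bar S\to R$ of class $C^1$ on $S$, such that the partial level sets of $D_\psi$ are bounded and the following holds. If $y_k\in S$ and $y_k\to y$, then $D_\psi(y,y_k)\to0$, and every bounded sequence $x_k$ with $D_\psi(x_k,y_k)\to0$ tends to $y$. We call $(\psi,f)$ an *admissible pair* if it satisfies the assumptions of [16]:

(A1) $\psi$ is a Bregman function with zone $S$, and $\operatorname{ran}\nabla\psi=R^n$;

(A2) $f:R^n\to R\cup\{\infty\}$ is proper, convex and lower semicontinuous, $\operatorname{dom}f\subset S$, and $f(x)\to\infty$ as $\|x\|\to\infty$.

Degenerate minima impose restrictions even for the Euclidean kernel. For $f(x)=x^4$, the tolerance $\epsilon/2$ requires steps of order at least $\epsilon^{-1/2}$. The usual way to exclude such degeneracy is to replace $f$ by $f-\langle v,\cdot\rangle$ and to disregard a null set of vectors $v$; see [3].

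Let $f^*$ be the conjugate of $f$, and let $\Omega$ be the interior of $\operatorname{dom}f^*$. Then $0\in\Omega$, and $f-\langle v,\cdot\rangle$ satisfies (A2) exactly when $v\in\Omega$. Put

$$g_v(x)=f(x)+f^*(v)-\langle v,x\rangle\ge0,\qquad X_v=\{x:\ g_v(x)=0\}.$$

Thus $g_v$ is the optimality gap of the perturbed problem and $X_v$ is its solution set. For $v\in\Omega$, $x\in S$ and $\lambda>0$ put

$$g_{v,\lambda}(x)=\min_z\{g_v(z)+\lambda^{-1}D_\psi(z,x)\},$$

and denote the minimizer by $T_{v,\lambda}x$. The two error criteria of [16] for a sequence $\{x^{(k)}\}_{k=0}^\infty\subset S$ are

$$g_v(x^{(k+1)})+\lambda_k^{-1}D_\psi(x^{(k+1)},x^{(k)})\le g_{v,\lambda_k}(x^{(k)})+\delta,\quad k\ge0,\tag{1.1}$$

$$\|x^{(k+1)}-T_{v,\lambda_k}x^{(k)}\|\le\delta,\quad k\ge0.\tag{1.2}$$

We write $\rho(x,A)$ for the distance from $x$ to $A$, $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, and $\operatorname{mes}$ for Lebesgue outer measure. Theorems 1.2 and 1.3 of [16] give the following statement.

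**Theorem 1.1.** *Let $(\psi,f)$ be admissible, $v\in\Omega$, $K_0\subset S$ compact, $0<\bar\lambda_0<\bar\lambda_1$ and $\epsilon>0$. There are $\delta>0$ and $n_0$ such that, for $x^{(0)}\in K_0$ and steps in $[\bar\lambda_0,\bar\lambda_1]$, (1.1) implies $g_v(x^{(k)})\le\epsilon$ for all $k\ge n_0$, and (1.2) implies $\rho(x^{(k)},X_v)\le\epsilon$ for all $k\ge n_0$.*

We ask when $\delta$ and $\bar\lambda_0$ can be prescribed in advance as functions of $\epsilon$. A *schedule* is a pair of functions $\delta,\Lambda:(0,1]\to(0,\infty)$ such that $\delta$ is nondecreasing, $\delta(\epsilon)\le\epsilon/2$, and $\Lambda$ is nonincreasing. Given a schedule, an admissible pair and $v\in\Omega$, consider two properties.

(P1) For each compact $K_0\subset S$ and all sufficiently small $\epsilon>0$ there is $n_0$ such that, if $x^{(0)}\in K_0$, $\lambda_k\ge\Lambda(\epsilon)$ for all $k$, and (1.1) holds with $\delta=\delta(\epsilon)$, then $g_v(x^{(k)})\le\epsilon$ for all $k\ge n_0$.

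(P2) The same statement, with (1.2) in place of (1.1) and with the conclusion $\rho(x^{(k)},X_v)\le\epsilon$.

The answer depends on the iterates of the tolerance function. Put

$$\epsilon_0=1,\qquad \epsilon_{j+1}=\delta(\epsilon_j),\qquad \Sigma(\delta,\Lambda)=\sum_{j=0}^\infty\frac1{\Lambda(\epsilon_j)}.$$

Let $\mathcal M$ be the set of convex functions $F:R^n\to R$ with $F(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, with the topology of locally uniform convergence. This space is completely metrizable (Lemma 2.1). Our lower bound holds for most pairs of its elements.

**Theorem 1.2.** *Let $(\delta,\Lambda)$ be a schedule with $\Sigma(\delta,\Lambda)=\infty$. There is a residual set $\mathcal R\subset\mathcal M\times\mathcal M$ of admissible pairs, with $S=R^n$ and with $\psi,f$ strictly convex and of class $C^1$, such that the following holds for each $(\psi,f)\in\mathcal R$ and almost every $v\in R^n$.*

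*For every $\tau>0$ there are $\epsilon<\tau$ and $x$ with $\rho(x,X_v)<\tau$ and $g_v(x)>\epsilon$, such that the constant sequence $x^{(k)}=x$ satisfies (1.1) with $\lambda_k=\Lambda(\epsilon)$ and $\delta=\delta(\epsilon)$. The same is true with $\rho(x,X_v)>\epsilon$ in place of $g_v(x)>\epsilon$ and (1.2) in place of (1.1). In particular, both (P1) and (P2) fail.*

This bound is exact.

**Theorem 1.3.** *Let $(\delta,\Lambda)$ be a schedule with $\Sigma(\delta,\Lambda)<\infty$, and let $(\psi,f)$ be admissible. Then (P1) holds for almost every $v\in\Omega$. If also $\delta(\epsilon)\le\epsilon^s$ on $(0,1]$ for some $s>2$, then (P2) holds for almost every $v\in\Omega$.*

**Corollary 1.1.** *In every dimension, a schedule gives (P1) for all admissible pairs and almost all $v\in\Omega$ if and only if $\Sigma(\delta,\Lambda)<\infty$. In particular, in this sense:*

(i) *if $\Lambda$ is bounded, no tolerance function is sufficient;*

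(ii) *for $\delta(\epsilon)=\epsilon/2$, the steps $\Lambda(\epsilon)=(\log(2/\epsilon))^t$, $t\ge0$, are sufficient exactly when $t>1$;*

(iii) *for $\delta(\epsilon)=\epsilon^s/2$ with $s>1$, the steps $\Lambda(\epsilon)=(\log\log(16/\epsilon))^t$, $t\ge0$, are sufficient exactly when $t>1$.*

For comparison, the elementary estimate $g_{v,\lambda}(x)\le\lambda^{-1}D_\psi(u,x)$, $u\in X_v$, calls for steps of order $1/\epsilon$. If $\nabla\psi$ is locally Lipschitz, then for almost every $v$ a fixed step and a tolerance proportional to $\epsilon$ suffice, because $g_v$ grows quadratically (Lemma 4.6). So the series measures the cost of assuming only (A1) about the kernel.

For $n\ge2$, the exponent $2$ in Theorem 1.3 cannot be lowered.

**Theorem 1.4.** *Let $\delta(\epsilon)=\epsilon^s/2$ and $\Lambda(\epsilon)=\epsilon^{-t}$, where $1\le s\le2$ and $t\ge0$. If $s+2t>2$, then (P2) holds for every admissible pair and almost every $v\in\Omega$. If $s+2t<2$ and $n\ge2$, then there is an admissible pair with $S=\Omega=R^n$ for which (P2) fails for every $v$.*

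We leave the case $s+2t=2$ open.

Stalling near the boundary of the zone was studied by Chen, Li and So [6], and Schlisselberg, Sherman, Koren and Mansour [13] used stalled iterates to prove lower bounds for inexact mirror descent. In Theorem 1.2 the zone has no boundary, and the stalling points accumulate at the solution. The category argument for smoothness and strict convexity goes back to Klee [9]. Lemma 4.1 is a functional version of the cap covering of Ewald, Larman and Rogers [8] and of Bárány and Larman [2]. Lemma 4.2 is in the spirit of the estimates for singular sets in [1].

Sections 2 and 3 are devoted to Theorem 1.2. In Section 4 we show that, for a given tolerance and step $\lambda$, the exceptional vectors $v$ in a compact set have measure $O(1/\lambda)$, uniformly in the tolerance. Sections 5 and 6 contain the proofs of Theorems 1.3 and 1.4.

## 2. Auxiliary Results for Theorem 1.2

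**Lemma 2.1.** (a) *The space $\mathcal M$ is completely metrizable, and $F\mapsto F^*$ is a homeomorphism of $\mathcal M$ onto itself.*

(b) *The differentiable strictly convex functions form a residual subset of $\mathcal M$. Each of them satisfies (A1) with $S=R^n$.*

(c) *If $F_k\to F$ in $\mathcal M$, $q_k\to q$ and $y_k\in\partial F_k(q_k)$, then $\{y_k\}$ is bounded and its cluster points belong to $\partial F(q)$.*

*Proof.* The finite convex functions form a closed subset of $C(R^n)$. Such a function $F$ belongs to $\mathcal M$ if and only if for each natural number $m$ there is $r>0$ with $\min_{\|x\|=r}F(x)>F(0)+mr$. Hence $\mathcal M$ is a $G_\delta$ set in a complete metric space.

A proper lower semicontinuous convex function belongs to $\mathcal M$ exactly when it and its conjugate are finite. For finite convex functions, locally uniform convergence coincides with epi-convergence, and conjugation preserves epi-convergence [12, Theorems 7.17 and 11.34]. This gives (a).

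Strict convexity means that $F(x)+F(y)>2F((x+y)/2)$ on each compact set $\{\|x\|,\|y\|\le m,\ \|x-y\|\ge1/m\}$. It is therefore a $G_\delta$ property, and adding $\tau\|\cdot\|^2$ shows that it is dense. A function $F\in\mathcal M$ is differentiable if and only if $F^*$ is strictly convex [11, Theorem 26.3]. By (a), differentiability is also residual.

If $\psi$ has both properties, then $\nabla\psi$ is a homeomorphism of $R^n$ with inverse $\nabla\psi^*$, and

$$D_\psi(x,y)=\psi(x)+\psi^*(\nabla\psi(y))-\langle\nabla\psi(y),x\rangle.$$

The partial level sets are bounded because $\psi,\psi^*\in\mathcal M$. The two sequential conditions follow from continuity and strict convexity. This gives (b). Assertion (c) is contained in [11, Theorem 24.5]. ∎

The divergence of the series is used only in the next lemma.

**Lemma 2.2.** *Let $\Sigma(\delta,\Lambda)=\infty$, $b>0$ and $\tau\in(0,1)$. There are a positive increasing convex function $\varphi$ on $R$, with $\varphi(t)\to0$ as $t\to-\infty$, and a Borel set $A\subset(-\infty,0]$ such that:*

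(i) *$\operatorname{mes}(I\setminus A)\le\tau(\operatorname{mes}I+2)$ for every bounded interval $I\subset(-\infty,0]$;*

(ii) *for each $t\in A$ there is $\epsilon\in(0,1]$ with*

$$\varphi(t)\ge3\epsilon,\qquad \varphi(t-b/\Lambda(\epsilon))\le\delta(\epsilon)/4.$$

*Proof.* Put $a_j=1/\Lambda(\epsilon_j)$. Call $j$ a record if $2^ja_j\ge2^ia_i$ for all $i\le j$. If $i$ is the last record not exceeding $j$, then $a_j\le2^{i-j}a_i$. Hence the sum of $a_i$ over the records is infinite. For records $i<j$ we have

$$\epsilon_j/a_j\le2^{i-j}\epsilon_i/a_j\le\epsilon_i/a_i.$$

Let $\alpha_0>\alpha_1>\cdots$ be the numbers $\epsilon_j$ whose indices are records. Then $\alpha_i\Lambda(\alpha_i)$ is nonincreasing, and

$$\alpha_{i+1}\le\delta(\alpha_i)\le\alpha_i/2,\qquad \sum_i1/\Lambda(\alpha_i)=\infty.\tag{2.1}$$

Choose a natural number $m$ with $2^m\ge48/\tau$, and put

$$d_i=\frac{\min\{b/m,\Lambda(1)\}}{\Lambda(\alpha_i)},\qquad t_0=0,\qquad t_{i+1}=t_i-d_i.$$

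Then $1\ge d_0\ge d_1\ge\cdots$ and $t_i\to-\infty$. Let $\varphi$ be affine on each interval $[t_{i+1},t_i]$ and on $[t_1,\infty)$, with

$$\varphi(t_i)=3\tau^{-1}\sum_{l\ge i}\alpha_l\le6\alpha_i/\tau.$$

Its slope on $[t_{i+1},t_i]$ is $3\alpha_i/(\tau d_i)$. These slopes are nonincreasing in $i$, so $\varphi$ is convex.

The set $A=\bigcup_i[t_{i+1}+\tau d_i,t_i]$ satisfies (i). For $t$ in its $i$-th interval take $\epsilon=\alpha_i$. Then $\varphi(t)\ge3\epsilon$ and

$$t-b/\Lambda(\epsilon)\le t_i-md_i\le t_{i+m}.$$

By (2.1), $\varphi(t_{i+m})\le12\cdot2^{-m}\delta(\epsilon)/\tau\le\delta(\epsilon)/4$, and (ii) follows. ∎

## 3. Proof of Theorem 1.2

Let $(\psi,f)\in\mathcal M\times\mathcal M$ and let $m$ be a natural number. Denote by $W_m^1(\psi,f)$ the set of $v\in R^n$ for which there are $\epsilon\in(0,1/m)$ and $p\in R^n$ with the following property. For $\lambda=\Lambda(\epsilon)$, all triples

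$$x\in\partial\psi^*(p),\qquad z\in\partial(\psi+\lambda f)^*(p+\lambda v),\qquad u\in\partial f^*(v)\tag{3.1}$$

satisfy $\|x-u\|<1/m$ and

$$g_v(x)>\epsilon,\qquad g_v(x)-g_v(z)-\lambda^{-1}\big(\psi(z)-\psi(x)-\langle p,z-x\rangle\big)<\delta(\epsilon).\tag{3.2}$$

Define $W_m^2(\psi,f)$ in the same way, with (3.2) replaced by

$$\|x-u\|>\epsilon,\qquad\|x-z\|<\delta(\epsilon).\tag{3.3}$$

If $\psi$ and $f$ are differentiable and strictly convex, (3.1) says that $p=\nabla\psi(x)$, $z=T_{v,\lambda}x$ and $X_v=\{u\}$. In that case (3.2) and (3.3) give the two stalling properties in the theorem.

Put $Q_m=[-m,m]^n$ and, for $\nu=1,2$,

$$\mathcal U_m^\nu=\{(\psi,f):\ \operatorname{mes}(Q_m\setminus W_m^\nu(\psi,f))<2^{-m}\}.$$

It suffices to show that these sets are open and dense. Indeed, let $\mathcal R$ consist of the pairs of differentiable strictly convex functions that lie in all of them. Then $\mathcal R$ is residual by Lemma 2.1. For each pair in $\mathcal R$, the Borel–Cantelli lemma shows that almost every $v$ belongs to $W_m^1\cap W_m^2$ for all large $m$.

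*Openness.* For fixed $\epsilon$ and $p$, the property in the definition of $W_m^\nu$ is open in $(\psi,f,v)$, by Lemma 2.1(a),(c). Consequently a compact subset of $W_m^\nu(\psi,f)$ lies in $W_m^\nu(\psi',f')$ for all nearby pairs $(\psi',f')$. By inner regularity of the measure, $\mathcal U_m^\nu$ is open.

*Density.* Let $\mathcal O\subset\mathcal M\times\mathcal M$ be nonempty and open. It contains a pair $(\psi_1,f_0)$ such that $\psi_1$ is strictly convex and $f_0^*$ is, on $Q_{m+1}$, the maximum of finitely many affine functions with distinct gradients $a_i$. To obtain $f_0^*$, approximate a given conjugate by such a maximum on a large cube, and add the squared distance to that cube.

Let $l_i$ be an affine function supporting $\psi_1$ at $a_i$. For $\theta>0$ put

$$\psi_0=\max\{\psi_1,\ \max_i(l_i+\theta)\}.$$

Then $0\le\psi_0-\psi_1\le\theta$. By strict convexity of $\psi_1$, we have $\psi_0=l_i+\theta$ on a neighborhood $U_i$ of $a_i$. Fix $\theta$ and $c\in(0,\Lambda(1)]$ so small that $(\psi_0+cf_0,f_0)\in\mathcal O$.

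For $\ell\in(0,1/2)$, let $Y$ be the set of $v\in Q_m$ such that $f_0^*$ coincides on $B(v,2\ell)$ with one of its affine pieces. Fix $\ell$ with $\operatorname{mes}(Q_m\setminus Y)<2^{-m-1}$. Apply Lemma 2.2 with $b=c\ell/2$ and with $\tau$ such that $\tau(2m+2)^n<2^{-m-1}$.

For $r>m$ define a convex function $h$ on $R$ by

$$h(t)=\varphi(t-r)\ \text{ if }\nu=1,\qquad h(t)=\int_0^t\varphi(t'-r)\,dt'\ \text{ if }\nu=2.$$

Define $(\psi,f)\in\mathcal M\times\mathcal M$ by

$$f^*(y)=f_0^*(y)+h(y_1),\qquad\psi=\psi_0+cf.$$

As $r\to\infty$, the function $h$ and its subgradients tend to zero locally uniformly. Put $e=(1,0,\dots,0)$. Fix $r$ so large that $(\psi,f)\in\mathcal O$, $\varphi(m-r)<1/m$, and

$$a_i+\partial h(t)e\subset U_i\cap B(a_i,1/(2m))\quad\text{for all }i\text{ and }|t|\le m+1.\tag{3.4}$$

We claim that every $v\in Y$ with $v_1-r\in A$ belongs to $W_m^\nu(\psi,f)$. By Lemma 2.2(i) and the choice of $\ell$ and $\tau$, this implies $(\psi,f)\in\mathcal U_m^\nu$.

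Take such a $v$, and let $a_i$ be the gradient of $f_0^*$ on $B(v,2\ell)$. Let $\epsilon$ be given by Lemma 2.2(ii) for $t=v_1-r$. Then $\epsilon<1/m$. Put

$$\lambda=\Lambda(\epsilon),\quad d=\frac{c\ell}{c+\lambda},\quad w=v-\ell e,\quad w'=v-de,\quad p=\nabla l_i+cw.$$

Since $\lambda\ge c$, we have $b/\lambda\le d\le\ell/2$. Hence

$$\varphi(v_1-r)\ge3\epsilon,\qquad\varphi(v_1-d-r)\le\delta(\epsilon)/4.\tag{3.5}$$

Also $cw+\lambda v=(c+\lambda)w'$. Up to additive constants,

$$\psi-\langle p,\cdot\rangle=(\psi_0-l_i)+cg_w,\qquad \psi+\lambda f-\langle p+\lambda v,\cdot\rangle=(\psi_0-l_i)+(c+\lambda)g_{w'}.$$

The function $\psi_0-l_i$ attains its minimum at every point of $U_i$. By (3.4), $U_i$ contains all minimizers of $g_w$ and $g_{w'}$. So the two displayed functions have the same minimizers as $g_w$ and $g_{w'}$, respectively, and (3.1) becomes

$$x\in a_i+\partial h(v_1-\ell)e,\qquad z\in a_i+\partial h(v_1-d)e,\qquad u\in a_i+\partial h(v_1)e.$$

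In particular, $\|x-u\|<1/m$.

If $\nu=2$, then (3.5) gives $\|x-z\|\le\delta(\epsilon)/4$ and $\|x-u\|\ge3\epsilon-\delta(\epsilon)/4$. Thus (3.3) holds.

Let $\nu=1$. Write $x=a_i+\xi e$, and let $l$ be the affine function with slope $\xi$ that supports $h$ at $v_1-\ell$. Then $0\le l\le h$ on $[v_1-\ell,\infty)$. Since $g_w(x)=0$,

$$g_v(x)=(h-l)(v_1),\qquad g_{w'}(x)=(h-l)(v_1-d).$$

By (3.5),

$$l(v_1)\le2l(v_1-\ell/2)\le2h(v_1-d)\le\delta(\epsilon)/2,$$

and so $g_v(x)>\epsilon$. Since $x,z\in U_i$ and $g_{w'}(z)=0$, the left side of the second inequality in (3.2) equals

$$\frac{c+\lambda}{\lambda}\,g_{w'}(x)\le2h(v_1-d)\le\delta(\epsilon)/2.$$

Thus (3.2) holds, and the claim follows. ∎

## 4. Auxiliary Results for Theorems 1.3 and 1.4

For a convex function $F$ and $\eta\ge0$ write

$$\partial_\eta F(x)=\{q:\ F(x)+F^*(q)-\langle q,x\rangle\le\eta\}.$$

Recall that $\partial_\sigma F(x)+\partial_\eta H(x)\subset\partial_{\sigma+\eta}(F+H)(x)$. Put $N=4n+5$ and $M=2nN$.

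**Lemma 4.1.** *Let $\Phi:R^n\to R$ be convex and $L$-Lipschitz, let $\operatorname{dom}\Phi^*$ have nonempty interior, and let $\eta>0$. There are at most countably many points $x_i$ and nondegenerate ellipsoids $E_i$ centered at $0$ such that*

$$\sum_i\operatorname{mes}E_i\le\operatorname{mes}B(0,2L),\qquad\partial_{N\eta}\Phi(x_i)-\partial_{N\eta}\Phi(x_i)\subset ME_i,\tag{4.1}$$

*and such that for each $x\in R^n$ there is an index $i$ with*

$$\max_{h\in E_i}\langle h,x-x_i\rangle\le4\eta,\qquad\partial_\eta\Phi(x)\subset\partial_{(N-1)\eta}\Phi(x_i).\tag{4.2}$$

*Proof.* The convex function $a_x(q)=\Phi(x)+\Phi^*(q)-\langle q,x\rangle$ is nonnegative, vanishes on $\partial\Phi(x)$, and is bounded on some ball. Hence $C(x)=\partial_\eta\Phi(x)$ is a compact convex subset of $\bar B(0,L)$ with nonempty interior. By John's ellipsoid theorem there are a point $c(x)$ and an ellipsoid $E(x)$ centered at $0$ with

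$$c(x)+E(x)\subset C(x)\subset c(x)+nE(x).$$

Choose a maximal disjoint family of sets $c(x_i)+\frac12E(x_i)$, and put $E_i=E(x_i)$. Comparing volumes shows that the family is at most countable and gives the first part of (4.1). For $q_i\in\partial\Phi(x_i)$, convexity gives $\partial_{N\eta}\Phi(x_i)\subset q_i+N(C(x_i)-q_i)$. The second part follows.

Given $x$, maximality provides an index $i$ and a point

$$q_0\in\big(c(x)+\tfrac12E(x)\big)\cap\big(c(x_i)+\tfrac12E_i\big).$$

We have $a_{x_i}=a_x+l$, where $l$ is affine with gradient $x-x_i$. Moreover, $l\le\eta$ on $C(x_i)$ and $l\ge-\eta$ on $C(x)$. In particular, $|l(q_0)|\le\eta$. Since $q_0+\frac12E_i\subset C(x_i)$ and $q_0-\frac12E(x)\subset C(x)$,

$$\langle h,x-x_i\rangle\le4\eta\quad\text{for all }h\in E_i\cup E(x).$$

If $q\in C(x)$, then $q-q_0\in(n+\frac12)E(x)$. Therefore $l(q)\le(4n+3)\eta$ and $a_{x_i}(q)\le(4n+4)\eta$. This proves (4.2). ∎

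**Lemma 4.2.** *Let $G:R^n\to R$ be convex and $5$-Lipschitz, $\mu>0$ and $\beta\in(0,1]$. Consider the set of $v\in\bar B(0,2M)$ for which there are $y\in\partial G(v)$ and $h\in\bar B(0,2\mu)$ with*

$$G(v+h)-G(v)-\langle y,h\rangle\ge\beta\mu.\tag{4.3}$$

*Its measure is at most $C_n\mu/\beta$, where $C_n$ depends only on $n$.*

*Proof.* We may assume that $\mu\le1$ and $G(0)=0$. Let $\mathcal AG(v)$ be the mean of $G$ over $B(v,3\mu)$; then $\mathcal AG\ge G$. The left side of (4.3) is a nonnegative convex function of $h$. Its value at $h$ is at most its mean over $B(h,\mu)\subset B(0,3\mu)$. Hence (4.3) implies

$$\mathcal AG(v)-G(v)\ge3^{-n}\beta\mu.$$

Fix a smooth compactly supported function $\chi\ge0$ equal to $1$ on $\bar B(0,2M)$. By the symmetry of $\mathcal A$ and Taylor's formula for $\chi$,

$$\int_{B(0,2M)}(\mathcal AG-G)\le\int\chi\,(\mathcal AG-G)=\int(\mathcal A\chi-\chi)\,G\le C_n'\mu^2.$$

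Chebyshev's inequality completes the proof. ∎

For the rest of this section $(\psi,f)$ is an admissible pair. Let $V\subset\Omega$ and $K\subset S$ be nonempty compact sets, and let

$$\eta>0,\qquad\lambda\ge1,\qquad0<r\le1,\qquad0\le\sigma\le\eta.$$

Denote by $Z(\eta,\lambda,r,\sigma)$ the set of $v\in V$ for which there are $x,x'\in K$ and $\theta\in[-1/\lambda,1/\lambda]$ such that, with $w=v+\theta(\nabla\psi(x')-\nabla\psi(x))$,

$$D_\psi(x,x')\le\eta,\qquad g_w(x)\le\sigma,\qquad g_v(x)-g_w(x)>r\eta/\lambda.\tag{4.4}$$

**Lemma 4.3.** *There is a constant $C$, independent of $\eta,\lambda,r,\sigma$, such that*

$$\operatorname{mes}Z(\eta,\lambda,r,\sigma)\le C\Big(\frac1{\lambda r}+\frac\sigma{\eta r^2}\Big).$$

*Proof.* We first replace $\psi$ and $f$ by Lipschitz functions. The convex function

$$H(y)=\max_{x\in K}\{\psi(x)+\langle\nabla\psi(x),y-x\rangle\}$$

is Lipschitz, equals $\psi$ on $K$, and satisfies $\nabla\psi(x)\in\partial H(x)$ for $x\in K$.

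Fix $L_1>\max_V\|v\|+2\max_K\|\nabla\psi\|$. Let $F$ be the convex function whose conjugate equals $f^*$ on $\bar B(0,L_1)$ and $\infty$ elsewhere. Then $F$ is Lipschitz and $F\le f$. For $\Phi=F+H$, the set $\operatorname{dom}\Phi^*$ contains $\operatorname{dom}F^*+\operatorname{dom}H^*$, so it has nonempty interior. Apply Lemma 4.1 to $\Phi$ and $\eta$, and fix $w_i\in\partial F(x_i)$.

Let $v,x,x',w$ be as in (4.4). Assign $v$ to an index $i$ for which (4.2) holds. Put $p=\nabla\psi(x)$. Since $\|v\|,\|w\|\le L_1$, we have $w\in\partial_\sigma F(x)$ and

$$F^*(v)-F^*(w)-\langle v-w,x\rangle>r\eta/\lambda.$$

Both $p$ and $\nabla\psi(x')$ belong to $\partial_\eta H(x)$. Adding an element of $\partial F(x)$ to each and using (4.1) and (4.2), we get

$$v-w\in\lambda^{-1}ME_i.\tag{4.5}$$

Next, $w+p\in\partial_\eta\Phi(x)\subset\partial_{(N-1)\eta}\Phi(x_i)$, and

$$\Phi^*(w+p)\ge\langle w+p,x\rangle-\Phi(x)\ge F^*(w)+H^*(p)-\sigma.$$

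Together with $H(x_i)+H^*(p)\ge\langle p,x_i\rangle$, this gives $w\in\partial_{N\eta}F(x_i)$. Adding an element of $\partial H(x_i)$ to $w$ and to $w_i$ and using (4.1), we get

$$w-w_i\in ME_i.\tag{4.6}$$

We now normalize $E_i$ and $\eta$. Write $E_i=P\bar B(0,1)$ with $P$ symmetric and positive definite, and put

$$\hat v=P^{-1}(v-w_i),\qquad\hat w=P^{-1}(w-w_i),\qquad\hat x=\eta^{-1}P(x-x_i),$$

$$\hat F(y)=\eta^{-1}F(x_i+\eta P^{-1}y)-\langle w_i,P^{-1}y\rangle.$$

Then $\hat F^*(\hat v)=\eta^{-1}(F^*(v)-\langle v,x_i\rangle)$, and likewise for $w$. By (4.2), (4.5) and (4.6),

$$\|\hat x\|\le4,\qquad\|\hat v\|\le2M,\qquad\|\hat v-\hat w\|\le M/\lambda.$$

Moreover,

$$\hat w\in\partial_{\sigma/\eta}\hat F(\hat x),\qquad\hat F^*(\hat v)-\hat F^*(\hat w)-\langle\hat v-\hat w,\hat x\rangle>r/\lambda.\tag{4.7}$$

The function $G(q)=\max_{\|y\|\le5}\{\langle q,y\rangle-\hat F(y)\}$ is convex and $5$-Lipschitz, and it is the same for all $v$ assigned to $i$. Let $y$ be a maximizer for $q=\hat v$, so that $y\in\partial G(\hat v)$.

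We claim that $\|\hat x-y\|>r/M$. Otherwise $\|y\|<5$, and by concavity $y$ is a maximizer over all of $R^n$. Then

$$\hat F^*(\hat v)-\hat F^*(\hat w)-\langle\hat v-\hat w,\hat x\rangle\le\langle\hat v-\hat w,y-\hat x\rangle\le r/\lambda,$$

contrary to (4.7).

Put

$$\xi=\frac{\hat x-y}{\|\hat x-y\|},\qquad\mu=M\Big(\frac1\lambda+\frac{2\sigma}{\eta r}\Big),\qquad h=\hat w-\hat v+\mu\xi.$$

Then $\|h\|\le2\mu$. By (4.7) and the inequality $G\le\hat F^*$,

$$G(\hat v+h)\ge\langle\hat w+\mu\xi,\hat x\rangle-\hat F(\hat x)\ge G(\hat w)-\sigma/\eta+\mu\langle\xi,\hat x\rangle.$$

Since $G(\hat w)\ge G(\hat v)+\langle y,\hat w-\hat v\rangle$, it follows that

$$G(\hat v+h)-G(\hat v)-\langle y,h\rangle\ge\mu\|\hat x-y\|-\sigma/\eta\ge\frac{\mu r}{2M}.$$

By Lemma 4.2, the vectors $v$ assigned to $i$ form a set of measure at most $C_n''(\mu/r)\operatorname{mes}E_i$. It remains to sum over $i$ and use (4.1). ∎

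We now choose $K$. Let $V\subset\Omega$ and $K_0\subset S$ be nonempty and compact. For $a\ge0$ put

$$K(a)=\{x:\ g_v(x)\le a\text{ for some }v\in V\}\subset S.$$

This set is closed by lower semicontinuity. It is bounded because $f^*$ is bounded on a neighborhood of $V$. Put

$$m=1+\max\{D_\psi(u,x):\ u\in K(0),\ x\in K_0\}.$$

Let $K$ be the closed $\tau$-neighborhood of $K(m+1)$, with $\tau>0$ so small that $K\subset S$. Put

$$L=1+\max_K\|\nabla\psi\|,\qquad\bar D=1+\max_{K\times K}D_\psi,\qquad\delta_0=\min\{\tau,1/(2L)\}.$$

From now on the sets $Z$ refer to these $V$ and $K$.

For $z=T_{v,\lambda}x$, the optimality condition reads

$$g_w(z)=0,\quad\text{where }w=v+\lambda^{-1}(\nabla\psi(x)-\nabla\psi(z)).\tag{4.8}$$

Since $\langle w-v,x-z\rangle=\lambda^{-1}(D_\psi(x,z)+D_\psi(z,x))$, it implies

$$g_v(x)-g_{v,\lambda}(x)=g_w(x)+\lambda^{-1}D_\psi(x,z).\tag{4.9}$$

**Lemma 4.4.** *Let $0<2\delta\le\sigma\le1$, $\lambda\ge1$ and $v\in V\setminus Z(\lambda\sigma,\lambda,1/4,\sigma)$. If $x^{(0)}\in K_0$, $\lambda_k\ge\lambda$ for all $k$, and (1.1) holds, then $g_v(x^{(k)})\le\delta+\sigma/4$ for all $k\ge1+2m/\sigma$.*

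*Proof.* By (1.1), $g_v(x^{(k+1)})\le g_{v,\lambda}(x^{(k)})+\delta$. In particular, $g_v(x^{(1)})\le m$. Suppose that $x=x^{(k)}$ satisfies $g_v(x)\le m$, and let $z,w$ be as in (4.8). Then $x,z\in K$.

If $g_v(x)-g_{v,\lambda}(x)>\sigma$, then $g_v(x^{(k+1)})\le g_v(x)-\sigma/2$. Otherwise (4.9) gives $g_w(x)\le\sigma$ and $D_\psi(x,z)\le\lambda\sigma$. The assumption on $v$, used with $x'=z$, then yields

$$g_{v,\lambda}(x)\le g_v(x)-g_w(x)\le\sigma/4.$$

In both cases

$$g_v(x^{(k+1)})\le\max\{\delta+\sigma/4,\ g_v(x^{(k)})-\sigma/2\}\le m,$$

and the assertion follows by induction. ∎

**Lemma 4.5.** *Let $0<\delta\le\delta_0$, $\eta\ge4L\delta$, $\lambda\ge1$, $0<r\le1$ and $\gamma:=r\eta/\lambda\le1$. Let $v\in V\setminus Z(\eta,\lambda,r,0)$. If $x^{(0)}\in K_0$, $\lambda_k\ge\lambda$ for all $k$, and (1.2) holds, then $g_v(T_{v,\lambda_k}x^{(k)})\le\gamma$ for all $k\ge2m\bar D/(\eta\gamma)$.*

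*Proof.* Put $z_k=T_{v,\lambda_k}x^{(k)}$. Then $g_v(z_0)\le m$. Suppose that $g_v(z_{k-1})\le m$. Then $x^{(k)}\in K$ and

$$D_\psi(z_{k-1},x^{(k)})\le\langle\nabla\psi(z_{k-1})-\nabla\psi(x^{(k)}),z_{k-1}-x^{(k)}\rangle\le2L\delta\le\min\{1,\eta/2\}.$$

Comparing $z_k$ with $z_{k-1}$ in the subproblem, we get

$$g_v(z_k)+\lambda_k^{-1}D_\psi(z_k,x^{(k)})\le g_v(z_{k-1})+\lambda_k^{-1}\min\{1,\eta/2\}.\tag{4.10}$$

In particular, $z_k\in K$.

Assume that $g_v(z_k)>\gamma$. By (4.8) and the assumption on $v$, used with $x=z_k$ and $x'=x^{(k)}$, we have $D_\psi(z_k,x^{(k)})>\eta$. So (4.10) gives $g_v(z_k)\le g_v(z_{k-1})-\eta/(2\lambda_k)$. Comparing $z_k$ with a point of $X_v$ gives $\gamma<g_v(z_k)\le\bar D/\lambda_k$.

Thus in every case

$$g_v(z_k)\le\max\{\gamma,\ g_v(z_{k-1})-\eta\gamma/(2\bar D)\}\le m,$$

and the assertion follows by induction. ∎

The last lemma is a standard consequence of Alexandrov's theorem; compare [3].

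**Lemma 4.6.** *For almost every $v\in\Omega$ there is $C_v$ such that, for all small $\gamma>0$, $g_v(x)\le\gamma$ implies $\rho(x,X_v)\le C_v\sqrt\gamma$.*

*Proof.* By Alexandrov's theorem, $f^*$ has a second order expansion at almost every $v\in\Omega$. At such a point, with $u=\nabla f^*(v)\in X_v$, there is $c$ such that for all $x$ and all small $h$,

$$0\le g_{v+h}(x)\le g_v(x)-\langle h,x-u\rangle+c\|h\|^2.$$

Take $h$ of length $\sqrt\gamma$ in the direction of $x-u$. ∎

## 5. Proof of Theorem 1.3

Both $\Omega$ and $S$ have countable exhaustions by compact sets. It therefore suffices to fix $V$ and $K_0$ as in Section 4 and to prove the assertions for this $K_0$ and almost every $v\in V$. Since $\Sigma(\delta,\Lambda)<\infty$, we have $\Lambda(\epsilon_j)\ge1$ for all large $j$, and we consider only such $j$.

Put $\sigma_j=2\epsilon_{j+1}$. By Lemma 4.3,

$$\operatorname{mes}Z\big(\Lambda(\epsilon_j)\sigma_j,\Lambda(\epsilon_j),1/4,\sigma_j\big)\le20C/\Lambda(\epsilon_j).$$

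By the Borel–Cantelli lemma, almost every $v\in V$ belongs to only finitely many of these sets. For such a $v$, take $\epsilon\in(\epsilon_{j+1},\epsilon_j]$ with $j$ large. Then

$$\Lambda(\epsilon)\ge\Lambda(\epsilon_j),\qquad2\delta(\epsilon)\le\sigma_j\le1,\qquad\delta(\epsilon)+\sigma_j/4\le\epsilon.$$

Lemma 4.4 gives (P1).

For (P2) it is enough to verify the following property for almost every $v\in V$.

(P3) For all small $\epsilon$ there are $\eta\ge4L\delta(\epsilon)$, $\lambda\in[1,\Lambda(\epsilon)]$ and $r\in(0,1]$ such that $v\notin Z(\eta,\lambda,r,0)$ and $\gamma=r\eta/\lambda=o(\epsilon^2)$ as $\epsilon\to0$.

Indeed, for small $\epsilon$, Lemmas 4.5 and 4.6 then give

$$\rho(x^{(k+1)},X_v)\le\delta(\epsilon)+C_v\sqrt\gamma\le\epsilon\quad\text{for all }k\ge2m\bar D/(\eta\gamma).$$

Assume that $\delta(\epsilon)\le\epsilon^s$ with $s>2$. Put $\kappa=1/2-1/s$, and let $\Theta$ be the finite set of positive integer multiples of $\kappa$ not exceeding $s$. By Lemma 4.3 and the Borel–Cantelli lemma, almost every $v\in V$ lies outside all the sets

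$$Z(4L\epsilon_{j+1}^\theta,\Lambda(\epsilon_j),1,0),\qquad\theta\in\Theta,$$

for all large $j$.

For $\epsilon\in(\epsilon_{j+1},\epsilon_j]$ write $\epsilon=\epsilon_{j+1}^\alpha$ with $0\le\alpha<1$. Then

$$\delta(\epsilon)\le\epsilon_{j+1}^{\max\{1,s\alpha\}},\qquad\max\{1,s\alpha\}\ge2\alpha+2\kappa.$$

Let $\theta$ be the largest element of $\Theta$ not exceeding $\max\{1,s\alpha\}$. Then $\theta\ge2\alpha+\kappa$, and so

$$\delta(\epsilon)\le\epsilon_{j+1}^\theta\le\epsilon^{2+\kappa}.$$

Thus (P3) holds with $\eta=4L\epsilon_{j+1}^\theta$, $\lambda=\Lambda(\epsilon_j)$ and $r=1$. ∎

## 6. Proof of Theorem 1.4

Let $s+2t>2$, so that $t>0$, and fix $V$ and $K_0$ as before. For large $j$ and $\epsilon\in(2^{-j-1},2^{-j}]$ take

$$\eta=4L\,2^{-js},\qquad\lambda=2^{jt},\qquad r=j^2/\lambda\le1.$$

By Lemma 4.3, $\operatorname{mes}Z(\eta,\lambda,r,0)\le C/j^2$. Also

$$r\eta/\lambda=4Lj^22^{-j(s+2t)}=o(\epsilon^2).$$

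By the Borel–Cantelli lemma, (P3) holds for almost every $v\in V$. This proves the first assertion.

Now let $s+2t<2$ and $n\ge2$. Choose $a\in(1,2)$ with $as+2t<2$. Let $\chi$ be a smooth function with compact support in $(1,2)$ that equals $1$ on $[5/4,7/4]$. Put

$$\omega(x)=\sum_{j=1}^\infty2^{-aj}\chi(2^jx_2)\sin\big(2^{aj/2}x_1+4\pi\,2^jx_2\big).$$

The terms are supported in disjoint strips, and $\omega=0$ for $x_2\le0$. For $x_2>0$ and a constant $C'$,

$$|\omega|\le C'x_2^a,\qquad|\partial_1\omega|\le C'x_2^{a/2},\qquad|\partial_2\omega|\le C'x_2^{a-1},$$

$$|\langle\nabla^2\omega(x)h,h\rangle|\le C'(h_1^2+x_2^{a-2}h_2^2).$$

In particular, $\omega$ is of class $C^1$. Put

$$\psi(x)=\tfrac12\|x\|^2+|x_2|^a+c\,\omega(x).$$

For small $c>0$, the $C^1$ function $\psi-\frac14\|\cdot\|^2$ has a positive semidefinite Hessian off the hyperplane $x_2=0$, and hence is convex. By Lemma 2.1(b), $\psi$ satisfies (A1) with $S=R^n$.

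Let $e=(1,0,\dots,0)$. Put $f(x)=x_1^2/2$ on the line spanned by $e$, and $f=\infty$ elsewhere. The pair $(\psi,f)$ is admissible, $\Omega=R^n$, and $X_v=\{v_1e\}$. Since $\psi=x_1^2/2$ on this line,

$$T_{v,\lambda}x=\frac{x_1+c\,\partial_1\omega(x)+\lambda v_1}{1+\lambda}\,e.\tag{6.1}$$

Fix any $v\in R^n$. Given $\epsilon$, put $\lambda=\epsilon^{-t}$ and choose $j$ with $\delta(\epsilon)/4<2^{-j}\le\delta(\epsilon)/2$. Put

$$x_1=v_1+c\lambda^{-1}2^{-aj/2},\qquad x_3=\dots=x_n=0.$$

As $2^jx_2$ runs over $[5/4,7/4]$, the phase of the $j$-th term of $\omega$ runs over a full period. We can therefore choose $x_2$ in this range with $\partial_1\omega(x)=2^{-aj/2}$. By (6.1), $T_{v,\lambda}x=x_1e$, and so

$$\|x-T_{v,\lambda}x\|=x_2\le\delta(\epsilon).$$

Thus the constant sequence $x^{(k)}=x$ satisfies (1.2) with $\lambda_k=\Lambda(\epsilon)$ and $\delta=\delta(\epsilon)$. These points $x$ tend to $v_1e$ as $\epsilon\to0$, so they stay in a fixed compact set. Since $t+as/2<1$,

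$$\rho(x,X_v)\ge c\,\epsilon^t(\epsilon^s/8)^{a/2}>\epsilon$$

for all small $\epsilon$. Hence (P2) fails for every $v$. ∎
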